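\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\PPF}{\textsf{PPF}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\ALP}{\mathrm{ALP}}
\newcommand{\SLP}{\mathrm{SLP}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\title{Matching $\sqrt{\log n/n}$ Bounds for Joint Inventory Placement, Assortment Personalization, and Order Fulfillment with a Fixed Number $n$ of Substitutable Products}
\author{Claude}
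\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A retailer places $n$ substitutable products in a network of capacitated warehouses, offers each arriving customer a personalized assortment, and selects the warehouse that ships each order. Fadin, El Housni, and Topaloglu (2026) gave algorithms for this problem that are near-optimal under general choice models when capacities and supplies are large. They asked whether an assortment optimization oracle suffices for a constant factor on all instances. We give matching bounds on the order of the best factor when the number of products is fixed. For every sufficiently large fixed $n$, it is NP-hard to guarantee more than an $O(\sqrt{\log n/n})$ fraction of the optimal expected profit. This holds with one customer visit, unit capacities, unlimited supplies, and explicitly given ranking-based choice models. Their question therefore has a negative answer unless $\mathrm{P}=\mathrm{NP}$, or $\mathrm{RP}=\mathrm{NP}$ for randomized algorithms. Conversely, for all weakly substitutable choice models, all capacities and supplies, and independent non-stationary arrivals, we give a randomized algorithm that earns an $\Omega(\sqrt{\log n/n})$ fraction in expectation and runs in polynomial time for each fixed $n$. When $n$ is part of the input, a simpler variant earns a $1/(75\sqrt n)$ fraction in polynomial time with the assortment oracle. Neither guarantee depends on the number of warehouses, customer types, or time periods.
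\end{abstract}

\section{Introduction}\label{sec:intro}

A retailer that ships from many small warehouses cannot keep every product in every location. What it stores near a customer determines what it can profitably show her, and the value of showing one product depends on which others appear beside it. \citet{fadin2026} model these decisions as the joint inventory placement, assortment personalization, and order fulfillment problem, or \PPF. Before the season, the retailer distributes $n$ products among $L$ warehouses, subject to a capacity at each warehouse and a supply limit for each product. Customers of $m$ types then arrive over time. Each is offered an assortment and buys at most one product, which the retailer ships from a warehouse that has it. The profit depends on the product, the customer type, and the warehouse.

Under the multinomial logit (MNL) model, \citet{fadin2026} obtain constant-factor approximations. Under general choice models, they assume an oracle for single-period assortment optimization. With stationary arrivals, their factor is
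\[
1-2\max\left(\sqrt{n/K^{\min}},\ \sqrt{L/C_{\min}}\right),
\]
where $K^{\min}$ is the smallest capacity and $C_{\min}$ the smallest supply. This factor is positive only if $K^{\min}>4n$ and $C_{\min}>4L$. They leave open whether the oracle yields a constant factor without such conditions. We study how good an unconditional factor can be.

\paragraph{Fundamental challenges.}
A hardness result for this question must keep assortment optimization easy, so it cannot be inherited from the hardness of that subproblem. We hold $n$ fixed, which turns each choice model into a table of constant size. If $L$ were fixed as well, dynamic programming would solve \PPF\ exactly in polynomial time. The difficulty must therefore come from coordinating a large network.

A matching algorithm faces a different obstacle. In the hardest regime, a random placement makes each product of an intended assortment available with probability about $n^{-1/2}$. To do better than this rate, the retailer must wait for the placement and then select an assortment that happens to be unusually well stocked. Those same outcomes can overflow a small warehouse, and they can direct many customer types to a single unit of stock.

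\subsection{Our Contributions}

Table~\ref{tab:results} summarizes the results. Its first two rows show that, unless $\mathrm{RP}=\mathrm{NP}$, the best factor attainable in randomized polynomial time with a fixed number $n$ of products is $\Theta(\sqrt{\log n/n})$. The order is the same for stationary and non-stationary arrivals, with or without supply limits, and for random utility models and general weakly substitutable models.

\begin{table}[ht]
\centering\small
\caption{Approximation factors for \PPF\ under weakly substitutable choice.}\label{tab:results}
\medskip
\begin{tabular}{lll}
\toprule
Result & Factor & Conditions\\
\midrule
NP-hardness (Theorem~\ref{thm:hard}) & $O(\sqrt{\log n/n})$ & Each large fixed $n$; ranking-based choice\\
Guarantee (Theorem~\ref{thm:sharp}) & $\Omega(\sqrt{\log n/n})$ & Randomized; polynomial time for fixed $n$\\
Guarantee (Theorem~\ref{thm:oracle}) & $1/(75\sqrt n)$ & Randomized; polynomial time with the oracle\\
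\bottomrule
\end{tabular}
\end{table}

The constants hidden in the first two rows are absolute, but they are far apart and we have not optimized them. Our hard instances have unit capacities and are not MNL instances, so they are consistent with all the guarantees of \citet{fadin2026}.

\paragraph{Comparison to prior work.}
For one warehouse and general substitutable choice, \citet{feldman2026} obtain the factor $0.486\alpha$ from any $\alpha$-approximation to the static problem of selecting one catalog and customizing it for all customer types. That subroutine already coordinates the types, whereas the oracle considered here treats one type and has no constraints. To our knowledge, our results are the first guarantees for \PPF\ under general choice that cover arbitrary capacities and supplies, and the first hardness bound whose dependence on $n$ is matched by an algorithm.

\paragraph{Hardness under ranking-based choice (Section~\ref{sec:hard}).}
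We arrange the products in a grid and construct a choice model under which the products on a line earn order $\sqrt{n\log n}$. If one product is drawn at random from each column, then with high probability no subset of the drawn products earns more than $O(\log n)$. The lines form a pairwise independent subgroup. By a theorem of \citet{chan2016}, it is then hard to tell whether a network can show almost every customer a line or can only show essentially random selections.

\paragraph{A guarantee with the assortment oracle (Section~\ref{sec:oracle}).}
We add one family of valid inequalities to the joint fluid relaxation and round the stock levels by independent Poisson draws. Part of the fluid profit is recovered from the fluid assortments and the rest from single-product assortments.

\paragraph{A matching guarantee for a fixed number of products (Section~\ref{sec:sharp}).}
We apply the same rounding to a stronger relaxation. The analysis reweights each assortment by a likelihood ratio that measures how well it happens to be stocked. Truncating this ratio keeps sales within the inventory, and a counting lemma bounds the loss from overflowing warehouses.

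\subsection{Related Literature}

\citet{elhousni2023} introduced the static catalog and customization problem under MNL choice, and \citet{bai2025} studied stocking and personalization at one warehouse. \citet{hennebelle2026} obtain the factor $1/2$ for the static MNL problem. Their relaxation bounds a purchase probability by the availability of the product times its choice probability when offered alone. We use the same inequality for general choice models. Sampling followed by removal of conflicts is a standard rounding method; see \citet{chekuri2014}.

\citet{aouad2018} show that assortment optimization under ranking-based choice is NP-hard to approximate within a factor $n^{1-\epsilon}$. This does not bear on our question, because the oracle solves that problem. We do borrow their device of geometrically growing prices, with preference lists in which cheaper products divert a customer from an expensive one.

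The best revenue obtainable from a set of available products is a fractionally subadditive function of the set. Square-root bounds are familiar for such functions, for example in welfare maximization with value queries \citep{mirrokni2008} and in public project selection \citep{schapira2008}. \citet{agrawal2010} give a subadditive function for which correlated and independent availability differ by nearly $\sqrt n$. These results suggest the exponent $1/2$. They do not give hardness for fixed $n$, where every valuation can be read in full. They also do not address consumable stock or a ground set of $nL$ product-warehouse pairs.

\subsection{Outline}
Section~\ref{sec:form} states the model. Section~\ref{sec:hard} proves the hardness result, and Sections~\ref{sec:oracle} and~\ref{sec:sharp} prove the two guarantees. Section~\ref{sec:concl} concludes. Three combinatorial lemmas are proved in the appendices.

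\section{Problem Formulation}\label{sec:form}

We use the model of \citet{fadin2026}. The sets of products, warehouses, and customer types are $\mathcal N$, $\mathcal L$, and $\mathcal M$, of sizes $n$, $L$, and $m$. In each period $t=1,\dots,T$, independently, at most one customer arrives, and she has type $j$ with probability $\lambda_{jt}$. The input lists all these probabilities. We write $\tau_j=\sum_t\lambda_{jt}$ and assume $\tau_j>0$.

A type-$j$ customer who is offered $S\subseteq\mathcal N$ buys product $i$ with probability $\phi_{ij}(S)$, which is zero for $i\notin S$. We assume \emph{weak substitutability}: $\phi_{ij}(S')\le\phi_{ij}(S)$ whenever $i\in S\subseteq S'$. In a \emph{ranking-based} model, the customer draws a random preference list and buys the first offered product on it, if there is one. Such models are random utility models and are weakly substitutable.

We call a pair $e=(i,\ell)$ a \emph{slot}, and write $i(e)=i$ and $\ell(e)=\ell$. Let $\cE$ be the set of slots, $\cE_i$ the slots of product $i$, and $\cE^\ell$ the slots of warehouse $\ell$. For a vector $z$ indexed by slots, let $z(B)=\sum_{e\in B}z_e$. A \emph{placement} is a vector $c\in\mathbb Z_+^{\cE}$ satisfying
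\begin{equation}\label{eq:cap}
c(\cE^\ell)\le K^\ell\quad\forall \ell\in\mathcal L,\qquad c(\cE_i)\le C_i\quad\forall i\in\mathcal N.
\end{equation}
The capacities $K^\ell$ and supplies $C_i$ are positive integers, and $C_i=\infty$ is allowed.

At each arrival, a policy observes the type, offers an assortment, and assigns each offered product to a warehouse that has it in stock. A sale from slot $e$ to type $j$ uses one unit and earns a profit $r_{je}$, which may be negative. We denote by $\OPT$ the largest expected profit of a placement and a policy. An algorithm is an \emph{$\alpha$-approximation} if its placement and policy earn at least $\alpha\cdot\OPT$ in expectation, including over the algorithm's own randomness.

The \emph{assortment oracle} takes a type $j$ and rewards $\rho_i$ and returns a maximizer of $\sum_i\rho_i\phi_{ij}(S)$. We assume that this oracle and the evaluation of choice probabilities take polynomial time. For fixed $n$, enumeration implements the oracle.

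Let $P_j\subseteq\mathbb R_+^n$ be the set of nonnegative vectors dominated by a convex combination of the vectors $(\phi_{ij}(S))_{i\in\mathcal N}$. The fluid value of a placement is
\[
\LP(c)=\max_{y\ge0}\Big\{\sum_{j}\tau_j\sum_e r_{je}y_{je}\ :\ \sum_j\tau_jy_{je}\le c_e\ \ \forall e,\quad (y_j(\cE_i))_{i\in\mathcal N}\in P_j\ \ \forall j\Big\}.
\]
This is the fluid program of \citet{fadin2026}, with sales measured per arrival and their virtual warehouse written as slack. We use their policy for the selling horizon.

\begin{lemma}[\citealp{fadin2026}, Sections 3.4.1 and 6]\label{lem:policy}
Given a placement $c$ and the assortment oracle, one can compute in polynomial time a feasible policy with expected profit at least $0.322\cdot\LP(c)$.
\end{lemma}

\section{Hardness of \PPF\ Under Ranking-Based Choice}\label{sec:hard}

\begin{theorem}[Hardness for a Fixed Number of Products]\label{thm:hard}
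There is an absolute constant $\kappa_1$ with the following property. For every sufficiently large fixed $n$, there is a number $V>0$ such that it is NP-hard to distinguish $n$-product instances with $\OPT\ge V$ from those with
\[
\OPT\le\kappa_1\sqrt{\frac{\ln n}{n}}\;V.
\]
This holds even when $T=1$, all capacities equal one, supplies are unlimited, and every type follows an explicitly given ranking-based model.
\end{theorem}

When $T=1$ and $n$ is fixed, the optimal profit of a given placement can be computed in polynomial time. Hence a polynomial-time algorithm with a factor above $\kappa_1\sqrt{\ln n/n}$ would imply $\mathrm P=\mathrm{NP}$ if deterministic, and $\mathrm{RP}=\mathrm{NP}$ if randomized.

We first construct the products and their geometry, then the choice model, and finally the network. The notation introduced in this section is used only here and in Appendices~\ref{app:W} and~\ref{app:scatter}.

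\subsection{Products and Lines}

For an integer $d$, let $Q=2^d$, let $k$ be the power of two with $d\le k<2d$, and let $p=Q/k$. The number $n_0=Qp$ grows by a factor of two or four when $d$ increases by one. We take the largest $d$ with $n_0\le n$. Then $n_0>n/4$ and $k<2\log_2n$, so
\begin{equation}\label{eq:p}
p=\sqrt{n_0/k}\ \ge\ \sqrt{\frac{n}{8\log_2 n}}.
\end{equation}
We use $n_0$ products. The remaining $n-n_0$ products are never purchased.

Let $\F$ be the field with $Q$ elements. We need a subspace of $\F$ with few multiplicative relations. Subspaces of this kind are known as Sidon spaces \citep{roth2018}. Appendix~\ref{app:W} proves the version that we use.

\begin{lemma}\label{lem:W}
For large $d$, there is an $\F_2$-subspace $W\subseteq\F$ of size $k$ such that, for every $\rho\in\F\setminus\{0,1\}$:
\begin{enumerate}[label=(\alph*),nosep]
\item the equation $w_1/w_2=\rho$ has at most one solution in nonzero elements of $W$;
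\item the equation $w_1w_2/(w_3w_4)=\rho$ has at most $4k$ solutions in nonzero elements of $W$.
\end{enumerate}
\end{lemma}

Let $G=\F/W$, an additive group of order $p$, and write $[z]$ for the class of $z\in\F$. The products are the pairs $(x,g)\in\F\times G$, and $x$ is the \emph{column} of the product. We identify a vector $u\in G^{\F}$ with the set $\{(x,u_x):x\in\F\}$ and call it a \emph{transversal}. The \emph{lines} are the transversals in
\[
\cC=\big\{([\alpha x+\beta])_{x\in\F}:\alpha,\beta\in\F\big\}.
\]
This is a proper subgroup of $G^{\F}$. Any two coordinates of a uniformly random line are independent and uniform on $G$.

For products $i=(x,g)$ and $i'=(x',g')$ in different columns, define
\[
\Sigma(i,i')=\big\{(\alpha,\theta)\in\F\times\F_2:\ [\alpha(x+x')]=\theta(g+g')\big\}.
\]
This is an $\F_2$-subspace of size $2k$. Its $k$ elements of the form $(\alpha,1)$ give the slopes of the lines through $i$ and $i'$. If $i$, $i'$, and $i''=(x'',g'')$ lie in three different columns, then
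\begin{equation}\label{eq:four}
|\Sigma(i,i')\cap\Sigma(i,i'')|\le4.
\end{equation}
Indeed, a nonzero common element $(\alpha,0)$ gives a solution $w_1=\alpha(x+x')$, $w_2=\alpha(x+x'')$ of $w_1/w_2=(x+x')/(x+x'')$. By Lemma~\ref{lem:W}(a), at most two common elements have $\theta=0$, and they form a subgroup of index at most two in the intersection.

We say that $i'$ and $i''$ are \emph{linked at $i$} if the intersection in \eqref{eq:four} contains a nonzero vector. A transversal is \emph{scattered} if, for any three distinct products $i,i',i''$ in it, at most $16k$ of its other products are linked at $i$ to both $i'$ and $i''$. The following lemma is proved in Appendix~\ref{app:scatter}.

\begin{lemma}\label{lem:scatter}
For large $d$, a uniformly random transversal is scattered with probability at least $1-1/Q$.
\end{lemma}

\subsection{The Choice Model}

Number the columns $1,\dots,Q$ in any order. A product $i$ in the $h$-th column has price $r_i=n_0^{\,h}$. The customer draws her preference list as follows.
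\begin{enumerate}
\item She selects product $i$ as her \emph{target} with probability $1/r_i$. These probabilities sum to at most $2p/n_0\le1$. With the remaining probability, her list is empty.
\item She draws four independent, uniformly random $\F_2$-linear maps $\F\times\F_2\to\F_2$. A product $i'$ in a column before that of $i$ is a \emph{blocker} if at least one of the maps vanishes on all of $\Sigma(i,i')$.
\item Her list consists of the blockers, in a fixed order, followed by $i$.
\end{enumerate}
Let $\Rev(S)$ be the expected revenue from offering $S$. Let $\psi_i(S)$ be the probability that $S$ contains no blocker, given that the target is $i$. Purchases of targets contribute $\sum_{i\in S}\psi_i(S)$ to the revenue. A blocker of $i$ has price at most $r_i/n_0$, so purchases of blockers contribute at most $1/n_0$ for each of the $n_0$ targets. Therefore
\begin{equation}\label{eq:rev}
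\sum_{i\in S}\psi_i(S)\ \le\ \Rev(S)\ \le\ 1+\sum_{i\in S}\psi_i(S).
\end{equation}

\begin{lemma}[Revenue Gap]\label{lem:gap}
Every line $u$ has $\Rev(u)\ge Q/16$. For large $d$, every subset $S$ of a scattered transversal has $\Rev(S)\le452k$.
\end{lemma}

\begin{proof}
If $u$ is a line of slope $\alpha$, then $(\alpha,1)\in\Sigma(i,i')$ for all distinct $i,i'\in u$. With probability $1/16$, all four maps equal one at $(\alpha,1)$, and then $u$ contains no blocker. The first statement follows from \eqref{eq:rev}.

For the second statement, fix $i\in S$ and suppose that $t\ge k$ products of $S$ lie in earlier columns. Form a graph on these $t$ products by joining those linked at $i$, and let $\Delta$ be its average degree. Any two vertices have at most $16k$ common neighbors. Counting paths of length two and using convexity, as in \citet{kovari1954}, gives $t\Delta(\Delta-1)\le16kt^2$. Hence $\Delta\le1+4\sqrt{kt}$.

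Draw one random linear map, and let $N$ be the number of these products $i'$ for which it vanishes on $\Sigma(i,i')$. A random map vanishes on a subspace $U$ with probability $1/|U|$. Thus $\E N=t/(2k)$, and the indicators for $i'$ and $i''$ have covariance
\[
\frac{|\Sigma(i,i')\cap\Sigma(i,i'')|-1}{4k^2}.
\]
The numerator is less than $2k$ when $i'=i''$, at most $3$ for linked pairs by \eqref{eq:four}, and zero otherwise. Chebyshev's inequality and $t\ge k\ge3$ give
\[
\Prob(N=0)\le\frac{2kt+3t\Delta}{t^2}\le\frac{2k+3+12\sqrt{kt}}{t}\le15\sqrt{k/t}.
\]
The four maps are independent, so $\psi_i(S)\le(225k/t)^2$. Different products of $S$ have different values of $t$. Using the bound $\psi_i(S)\le1$ for $t\le225k$, we obtain
\[
\Rev(S)\le1+(225k+1)+\sum_{t>225k}(225k/t)^2\le452k.\qedhere
\]
\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{thm:hard}}

Let $G$ be a finite abelian group and $\cC$ a subgroup of $G^Q$. An instance of Additive-CSP$(\cC)$ consists of $Q$ disjoint sets of variables $\mathcal V_x$ and a probability distribution on a list of constraints. A constraint $j$ specifies a variable $v_x\in\mathcal V_x$ and a shift $b_x\in G$ for each coordinate $x$. An assignment $f$ of elements of $G$ to the variables satisfies $j$ if
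\[
u(j,f):=\big(f(v_x)-b_x\big)_x\in\cC.
\]
The value of the instance is the largest probability with which an assignment satisfies a random constraint.

\begin{theorem}[\citealp{chan2016}, Theorem 1.1]\label{thm:chan}
Fix $Q\ge3$, a finite abelian group $G$, and $\epsilon>0$. Let $\cC$ be a proper subgroup of $G^Q$ such that any two coordinates of a uniformly random element of $\cC$ are uniform on $G^2$. It is NP-hard to distinguish instances of Additive-CSP$(\cC)$ with value at least $1-\epsilon$ from those with value at most $|\cC|/|G|^Q+\epsilon$.
\end{theorem}

We apply this theorem to the group of lines, with $\epsilon=1/(Qp^Q)$. We first replace each constraint by $|\cC|$ equally likely copies, adding a different element of $\cC$ to the shift vector of each copy. No assignment changes its value. Moreover, for every $f$, the distribution of $u(j,f)$ becomes invariant under translation by $\cC$.

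\paragraph{Instance construction.}
Create a warehouse of capacity one for each variable, and a customer type for each constraint. There is one period, and the arriving type follows the distribution of the constraints. Supplies are unlimited. Type $j$ uses the choice model above, except that she treats product $(x,g)$ as product $(x,g-b_x)$. This renaming preserves columns and hence prices. A product $i$ in column $x$ earns profit $r_i$ from type $j$ if it is shipped from warehouse $v_x$, and zero otherwise. For fixed $n$, the construction takes polynomial time.

\paragraph{High value.}
Suppose that $f$ satisfies a random constraint with probability at least $1-\epsilon$. Stock product $(x,f(v))$ at each warehouse $v\in\mathcal V_x$, and offer each type the $Q$ products held by her warehouses $v_x$. After renaming, she sees the transversal $u(j,f)$. By Lemma~\ref{lem:gap},
\[
\OPT\ge(1-\epsilon)Q/16\ge Q/32=:V.
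\]

\paragraph{Low value.}
Suppose that the value is at most $|\cC|/p^Q+\epsilon$, and fix a placement. For $v\in\mathcal V_x$, set $f(v)=g$ if warehouse $v$ holds a product $(x,g)$ of column $x$, and choose $f(v)$ arbitrarily otherwise. After renaming, the products that can be shipped to type $j$ at a positive profit form a subset of $u(j,f)$. By weak substitutability, removing zero-profit products from an offer cannot reduce its profit. Type $j$ therefore yields at most $\max_{S\subseteq u(j,f)}\Rev(S)$.

Fix a transversal $z$. Subtracting $z_x$ from $f$ on each $\mathcal V_x$ gives another assignment, so
\[
\Prob\big(u(j,f)\in z+\cC\big)\le|\cC|/p^Q+\epsilon.
\]
Translation invariance gives $\Prob(u(j,f)=z)\le p^{-Q}+\epsilon$. By Lemma~\ref{lem:scatter}, the probability that $u(j,f)$ is not scattered is at most $1/Q+\epsilon p^Q=2/Q$. In that event the revenue is at most $Q+1$, by \eqref{eq:rev}. Lemma~\ref{lem:gap} now gives
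\[
\OPT\le452k+\frac2Q(Q+1)\le456k=\frac{32\cdot456}{p}\,V.
\]
Together with \eqref{eq:p}, this proves Theorem~\ref{thm:hard}.\qed

\paragraph{Remark.}
The widely spread prices serve only to make the model ranking-based. Setting $\phi_i(S)=\psi_i(S)/n_0$ for $i\in S$ defines a weakly substitutable model. With this model and unit prices, the same proof gives the same hardness factor with all profits in $\{0,1\}$.

\section{An Approximation Algorithm with the Assortment Oracle}\label{sec:oracle}

\begin{theorem}[Guarantee with the Assortment Oracle]\label{thm:oracle}
For \PPF\ under weakly substitutable choice, with arbitrary capacities, supplies, and arrival probabilities, there is a randomized $1/(75\sqrt n)$-approximation that runs in polynomial time given the assortment oracle.
\end{theorem}

By Lemma~\ref{lem:policy}, it suffices to find a random placement with a large expected fluid value. Replacing negative profits by zero leaves every fluid value unchanged and cannot decrease $\OPT$. When choosing the placement, here and in Section~\ref{sec:sharp}, we may therefore assume $r_{je}\ge0$.

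\subsection{Two Relaxations for \PPF}

Both relaxations maximize $\sum_j\tau_j\sum_er_{je}y_{je}$ over real vectors $c,y\ge0$ that satisfy \eqref{eq:cap} and
\begin{equation}\label{eq:load}
\sum_j\tau_jy_{je}\le c_e\qquad\forall e\in\cE.
\end{equation}
Let $a_{ij}=\phi_{ij}(\{i\})$. The \emph{singleton relaxation}, with optimal value $\SLP$, also requires
\begin{equation}\label{eq:slp}
(y_j(\cE_i))_{i\in\mathcal N}\in P_j,\qquad y_{je}\le a_{i(e)j}\,c_e\qquad\forall j,\ e.
\end{equation}
Linear optimization over $P_j$ is an assortment optimization problem, so the ellipsoid method solves this relaxation in polynomial time with the oracle.

An \emph{action} is a set $A$ of slots with $|A\cap\cE_i|\le1$ for all $i$ and $|A\cap\cE^\ell|\le K^\ell$ for all $\ell$. It describes an assortment $S(A)=\{i(e):e\in A\}$ together with a warehouse for each offered product. Let $\phi_{je}(A)=\phi_{i(e)j}(S(A))$ for $e\in A$, and $\phi_{je}(A)=0$ otherwise. The \emph{action relaxation}, with optimal value $\ALP$, chooses a probability distribution $q_j$ on actions for each type. In place of \eqref{eq:slp}, it requires
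\begin{equation}\label{eq:alp}
y_{je}=\sum_Aq_j(A)\phi_{je}(A),\qquad\sum_{A\ni e}q_j(A)\le c_e\qquad\forall j,\ e.
\end{equation}
There are at most $(L+1)^n$ actions, so this linear program has polynomial size for fixed $n$.

\begin{lemma}\label{lem:relax}
The constraints \eqref{eq:alp} imply \eqref{eq:slp}, and $\OPT\le\ALP\le\SLP$.
\end{lemma}

\begin{proof}
Under \eqref{eq:alp}, the vector $(y_j(\cE_i))_i$ is a convex combination of choice probability vectors. Weak substitutability gives $\phi_{je}(A)\le a_{i(e)j}$, and hence $y_{je}\le a_{i(e)j}c_e$. This proves the implication and $\ALP\le\SLP$.

Take an optimal placement $c$ and policy. Each decision of the policy uses only slots with $c_e\ge1$, so it is an action. Let $\tau_jq_j(A)$ be the expected number of type-$j$ customers to whom $A$ is applied, and define $y$ by \eqref{eq:alp}. Then $\tau_jy_{je}$ is the expected number of sales from $e$ to type $j$. Thus \eqref{eq:load} holds and the objective equals $\OPT$. Finally, $\sum_{A\ni e}q_j(A)$ is zero if $c_e=0$ and at most one otherwise.
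\end{proof}

\subsection{The Rounding Algorithm}

\noindent\rule{\textwidth}{0.4pt}\\
\textbf{Algorithm 1: Poisson Placement}
\begin{itemize}[leftmargin=1.5em]
\item \textbf{Input:} An optimal solution $(c,y)$ of one of the two relaxations.
\item \textbf{Execution:}
\begin{enumerate}[nosep]
\item \textbf{Draw stock:} Draw independent Poisson variables $\xi_e$ with means $\mu_e=c_e/6$.
\item \textbf{Remove conflicts:} For $e=(i,\ell)$, set $X_e=\xi_e$ if $\xi(\cE^\ell)\le K^\ell$ and $\xi(\cE_i)\le C_i$. Otherwise, set $X_e=0$.
\item \textbf{Sell:} Use the placement $X$ and the policy of Lemma~\ref{lem:policy}.
\end{enumerate}
\end{itemize}
\noindent\rule{\textwidth}{0.4pt}

\medskip
The vector $X$ is always a placement. Replacing $c_e$ by $\min\{c_e,T\}$ preserves feasibility in both relaxations, so we may assume $c_e\le T$. The draws can then be simulated in polynomial time to any inverse-polynomial total variation error $\epsilon$. This costs at most $\epsilon\cdot\OPT$, which the slack in our constants absorbs. We therefore analyze exact draws. We repeatedly use the Poisson identity
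\begin{equation}\label{eq:poisson}
\E[\xi_e\,g(\xi)]=\mu_e\,\E[g(\xi+\mathbf 1_e)],
\end{equation}
valid for every nonnegative function $g$, where $\mathbf 1_e$ is the unit vector of slot $e$.

\subsection{Preliminary Lemmas}

Slots with $c_e=0$ have no sales, and we discard them. A \emph{plan} for type $j$ is a function $Y_j(\xi)\in\mathbb R_+^{\cE}$ such that, for every $\xi$,
\begin{equation}\label{eq:plan}
(Y_j(\cE_i))_{i\in\mathcal N}\in P_j\qquad\text{and}\qquad Y_{je}\le\frac{y_{je}}{c_e}X_e\quad\forall e.
\end{equation}
Its \emph{value} is $\E\sum_er_{je}Y_{je}$. An average of plans is a plan. If every type has a plan, then \eqref{eq:load} gives $\sum_j\tau_jY_{je}\le X_e$. The plans then form a feasible solution of $\LP(X)$, so
\begin{equation}\label{eq:sum}
\E[\LP(X)]\ge\sum_j\tau_j\cdot(\text{value of the plan for type }j).
\end{equation}
Plans are used only in the analysis and need not be computed.

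By \eqref{eq:sum}, we can treat each type separately. We fix a type and drop the index $j$. Write $v_e=r_ey_e$ and $\bar y_i=y(\cE_i)$.

\begin{lemma}[Sharing a Unit Budget]\label{lem:budget}
Suppose that $0\le\sigma_e\le c_e$ for all $e$ and $\sigma(\cE)\le1$. There are functions $Z_e(\xi)\ge0$ with $\sum_eZ_e\le1$, $Z_e\le(\sigma_e/c_e)X_e$, and $\E Z_e\ge\sigma_e/12$.
\end{lemma}

\begin{proof}
Let $\Xi=\sum_e(\sigma_e/c_e)\xi_e$, which has mean at most $1/6$. Set $Z_e=(\sigma_e/c_e)X_e/\max\{1,\Xi\}$. The first two properties are immediate. For $e=(i,\ell)$, let $I$ be the indicator that $\xi(\cE^\ell)<K^\ell$ and $\xi(\cE_i)<C_i$. Markov's inequality gives $\E I\ge2/3$. By \eqref{eq:poisson},
\[
\E Z_e=\frac{\sigma_e}{6}\,\E\left[\frac{I}{\max\{1,\Xi+\sigma_e/c_e\}}\right]\ge\frac{\sigma_e}{6}\,\E\left[\frac{I}{1+\Xi}\right]\ge\frac{\sigma_e}{6}\,\E[I-\Xi]\ge\frac{\sigma_e}{12}.\qedhere
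\]
\end{proof}

Fix a parameter $\gamma\in(0,1]$. A slot $e\in\cE_i$ is \emph{slow} if $y_e/c_e\le\bar y_i/\gamma$, and \emph{fast} otherwise. Let $F_i$ be the set of fast slots of product $i$. Each of them satisfies $c_e<\gamma y_e/\bar y_i$, so
\begin{equation}\label{eq:fast}
c(F_i)\le\gamma.
\end{equation}
For a set $F$ of fast slots, define $\size(F)=\sum_{e\in F}y_e/a_{i(e)}$. By \eqref{eq:slp}, the denominators are positive and $\size(F)\le c(F)$.

\begin{lemma}[Two Basic Plans]\label{lem:basic}
Let $F$ be either the set of slow slots or a set of fast slots with $\size(F)\le1/\gamma$. There is a plan of value at least $\gamma v(F)/12$.
\end{lemma}

\begin{proof}
For the slow slots, apply Lemma~\ref{lem:budget} separately to each product $i$ with $\bar y_i>0$. Take $\sigma_e=\gamma y_e/\bar y_i$ on its slow slots, and zero elsewhere. Set $Y_e=\bar y_iZ_e$ for $e\in\cE_i$. Then $Y(\cE_i)\le\bar y_i$ for every $i$, and $\bar y\in P$.

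For a set of fast slots, apply Lemma~\ref{lem:budget} once, with $\sigma_e=\gamma y_e/a_{i(e)}$ on $F$ and zero elsewhere. Set $Y_e=a_{i(e)}Z_e$. Offering product $i$ alone with probability $Z(\cE_i)$ produces the vector $(Y(\cE_i))_i$, so this vector lies in $P$.

In both cases, $Y_e\le\gamma(y_e/c_e)X_e$ and $\E Y_e\ge\gamma y_e/12$ for $e\in F$, while $Y_e=0$ outside $F$.
\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{thm:oracle}}

Run Algorithm~1 on the singleton relaxation, and take $\gamma=1/\sqrt n$. By \eqref{eq:fast}, the set of all fast slots has size at most $n\gamma=1/\gamma$. The average of the two plans in Lemma~\ref{lem:basic} has value at least $\gamma v(\cE)/24$. By \eqref{eq:sum} and Lemmas~\ref{lem:policy} and~\ref{lem:relax}, the expected profit is at least $0.322\cdot\OPT/(24\sqrt n)$. Since $0.322/24>1/75$, the theorem follows.\qed

\paragraph{Remark.}
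No algorithm can guarantee more than $\SLP/\sqrt n$. Take one type that arrives with certainty in a single period, $k$ warehouses of capacity one, and $n=k^2$ products in $k$ blocks of size $k$. Products of block $\ell$ earn profit one from warehouse $\ell$ and zero elsewhere. Each offered product is bought with probability $1/k$ if the assortment lies within one block, and with probability zero otherwise. Then $\OPT=1/k$. Setting $c_e=1/k$ and $y_e=1/k^2$ on the profitable slots shows that $\SLP\ge1$. This is why the next section uses the action relaxation.

\section{A Matching Guarantee for a Fixed Number of Products}\label{sec:sharp}

\begin{theorem}[Guarantee for a Fixed Number of Products]\label{thm:sharp}
There is an absolute constant $\kappa_2>0$ with the following property. For \PPF\ under weakly substitutable choice, with arbitrary capacities, supplies, and arrival probabilities, Algorithm~1 applied to the action relaxation has expected profit at least
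\[
\kappa_2\sqrt{\frac{\ln n}{n}}\cdot\OPT.
\]
Its running time is polynomial in the input size and $(L+1)^n$.
\end{theorem}

The proof of Theorem~\ref{thm:oracle} also applies to the action relaxation, by Lemma~\ref{lem:relax}. It covers any bounded range of $n$ if $\kappa_2$ is small enough. We may thus assume that $n$ exceeds a large absolute constant. We again fix a type, with action distribution $q$, and set
\[
s=\frac{\ln n}{100},\qquad\gamma=\sqrt{\frac{s}{125n}},\qquad\delta=n^{-0.6},\qquad b=n^{0.4},\qquad\eta=\frac1{2000}.
\]
Slow and fast slots are defined with this $\gamma$. The fast slots may now have size above $1/\gamma$, so they require a new plan.

\subsection{Grouping the Fast Slots}

For each product $i$ with $v(F_i)>0$ and integers $k,k'\ge0$, consider the set
\[
B=\Big\{e\in F_i:\ 2^k<\frac{\gamma y_e}{\bar y_i\,c_e}\le2^{k+1},\quad 2^{k'}<\frac{2\gamma v_e}{v(F_i)\,c_e}\le2^{k'+1}\Big\}.
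\]
We call the nonempty sets of this form \emph{groups}. A slot of $F_i$ that lies in no group has $v_e\le v(F_i)c_e/(2\gamma)$. By \eqref{eq:fast}, the groups therefore carry at least half of the value $\sum_iv(F_i)$ of the fast slots.

Within a group, $y_e/c_e$ varies by a factor of at most two, and $r_e=v_e/y_e$ by a factor of at most four. Thus every $e\in B$ satisfies
\begin{equation}\label{eq:uniform}
\frac{y(B)}{2c(B)}\le\frac{y_e}{c_e}\le\frac{2y(B)}{c(B)},\qquad r_e\ge\frac{v(B)}{4y(B)}.
\end{equation}
Summing the defining inequalities over $B$ gives $c(B)\le\gamma2^{-k}$ and $c(B)\le2\gamma2^{-k'}$. Hence $\sqrt{c(B)}\le2^{(1-k-k')/4}\sqrt\gamma$. Since $2^{1/4}/(1-2^{-1/4})^2<50$, we obtain
\begin{equation}\label{eq:sqrt}
c(B)\le\gamma\ \text{ for every group},\qquad\sum_B\sqrt{c(B)}\le50n\sqrt\gamma.
\end{equation}

A group is \emph{light} if $c(B)<\delta$ and \emph{heavy} otherwise. There are at most $n\gamma/\delta\le n^2$ heavy groups. The light groups satisfy
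\begin{equation}\label{eq:light}
\sum_{B\text{ light}}\size(B)\le\sqrt\delta\sum_B\sqrt{c(B)}=O\big(n^{0.45}(\ln n)^{1/4}\big).
\end{equation}
For a heavy group $B$, let $\pi_B$ be the distribution on warehouses that gives probability $c_e/c(B)$ to $\ell(e)$ for each $e\in B$.

\subsection{Favorable Outcomes and Congested Warehouses}

For each action $A$, we now define a vector $\nu^A$ of additional Poisson means. A draw with means $\mu+\nu^A$ represents an outcome in which $A$ is unusually well stocked. The additional means must be small enough that such outcomes are not too rare under the actual means $\mu$.

Let $\cB(A)$ be the set of heavy groups that meet $A$. It contains at most one group of each product. By \eqref{eq:alp}, every heavy group satisfies
\begin{equation}\label{eq:meet}
\sum_{A:\,B\in\cB(A)}q(A)\le c(B)\le\gamma.
\end{equation}
Define $h_B=\ln(1+6\gamma/c(B))\ge1$ and $H(A)=\sum_{B\in\cB(A)}h_B$. The inequality $\ln(1+x)\le\sqrt x$, together with \eqref{eq:sqrt} and \eqref{eq:meet}, gives
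\[
\sum_Aq(A)H(A)\le\sum_B\sqrt{6\gamma c(B)}\le125n\gamma=s/\gamma.
\]
Let $w_0=\gamma/\delta$, which is at least one for large $n$, and define
\[
w(A)=\min\Big\{1+\frac{\gamma H(A)}{s},\ w_0\Big\},\qquad
\gamma_A=\begin{cases}\gamma/w(A)&\text{if }w(A)<w_0,\\0&\text{otherwise.}\end{cases}
\]
Set $\nu^A_e=\gamma_Ac_e/c(B)$ for $e\in B\in\cB(A)$, and $\nu^A_e=0$ on all other slots. An action with large $H(A)$ receives little additional stock, and the weight $w(A)$ will compensate by using it more often. The definitions give
\begin{equation}\label{eq:budgets}
\sum_Aq(A)w(A)\le2,\qquad\nu^A(\cE)\le\gamma_AH(A)\le s,
\end{equation}
and
\begin{equation}\label{eq:boost}
w(A)(\mu_e+\nu^A_e)\ge\frac{\gamma c_e}{6c(B)}\qquad\text{for }e\in B\in\cB(A).
\end{equation}
To check \eqref{eq:boost}, use the term $\nu^A_e$ when $w(A)<w_0$. When $w(A)=w_0$, use the term $\mu_e$ and $c(B)\ge\delta$.

The additional stock may overflow some warehouses. The set of warehouses \emph{congested} by $A$ is
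\[
\Lambda_A=\{\ell:\ \nu^A(\cE^\ell)>K^\ell/6\}.
\]
Call a set of warehouses \emph{small} if its total capacity is at most $6s$. By \eqref{eq:budgets}, every $\Lambda_A$ is small. We say that a set $\Lambda$ \emph{traps} a heavy group $B$ if $\pi_B(\Lambda)>1-\eta$. The next lemma, proved in Appendix~\ref{app:closure}, says that the groups trapped by one small set are confined to few warehouses, apart from exceptions that do not depend on the set.

\begin{lemma}[Confining the Trapped Groups]\label{lem:closure}
For large $n$, there are sets of warehouses $U_B$, one for each heavy group $B$, and $\Lambda^+$, one for each small set $\Lambda$, such that:
\begin{enumerate}[label=(\alph*),nosep]
\item $\pi_B(U_B)\le1/4$;
\item the total capacity of $\Lambda^+$ is at most $n^{1/5}$;
\item if $\Lambda$ traps $B$, then $\ell(e)\in U_B\cup\Lambda^+$ for every $e\in B$.
\end{enumerate}
\end{lemma}

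An action $A$ \emph{supports} a group $B$ if $B\in\cB(A)$ and $\Lambda_A$ does not trap $B$. Write $\phi_B(A)=\sum_{e\in B}\phi_e(A)$, so that $\sum_Aq(A)\phi_B(A)=y(B)$. A heavy group is \emph{good} if
\begin{equation}\label{eq:good}
\sum_{A\text{ supports }B}q(A)\phi_B(A)\ge y(B)/4,
\end{equation}
and \emph{bad} otherwise.

\begin{lemma}\label{lem:bad}
For large $n$, the union of the light groups and the bad groups has size at most $1/\gamma$.
\end{lemma}

\begin{proof}
Let $B$ be bad. Write $y(B)$ as the sum of $q(A)\phi_e(A)$ over the pairs $(A,e)$ with $e\in A\cap B$. The pairs with $\ell(e)\in U_B$ contribute at most $y(B)/2$, by \eqref{eq:uniform} and Lemma~\ref{lem:closure}(a). The pairs in which $A$ supports $B$ contribute less than $y(B)/4$. All remaining pairs have $\ell(e)\in\Lambda_A^+$, by Lemma~\ref{lem:closure}(c). Since $\phi_e(A)\le a_{i(e)}$, it follows that
\[
\size(B)\le4\sum_Aq(A)\,\big|\{e\in A\cap B:\ \ell(e)\in\Lambda_A^+\}\big|.
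\]
An action has at most $K^\ell$ slots at warehouse $\ell$, and the groups are disjoint. By Lemma~\ref{lem:closure}(b), the bad groups have total size at most $4n^{1/5}$. Both this bound and \eqref{eq:light} are $o(1/\gamma)$.
\end{proof}

\subsection{A Plan for the Good Groups}

\begin{lemma}\label{lem:goodplan}
For large $n$, there is a plan of value at least $\frac{\eta\gamma}{22000}\sum_{B\text{ good}}v(B)$.
\end{lemma}

\paragraph{Construction of the plan.}
The likelihood ratio of independent Poisson variables with means $\mu+\nu^A$ to those with means $\mu$ is
\[
D_A(\xi)=\exp\big(-\nu^A(\cE)\big)\prod_e\big(1+\nu^A_e/\mu_e\big)^{\xi_e}.
\]
In particular, $\E D_A(\xi)=1$. Define the weights
\[
\omega_A(\xi)=q(A)\min\{w(A)D_A(\xi),\,b\},\qquad Z(\xi)=\sum_A\omega_A(\xi).
\]
Suppose that exactly one unit is drawn in a good group $B$ and that it survives, so $\xi(B)=X(B)=1$. At the slot $e$ holding this unit, set
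\begin{equation}\label{eq:Y}
Y_e=\sum_A\frac{\omega_A(\xi)}{1+Z(\xi)}\,\phi_B(A).
\end{equation}
Set all other coordinates of $Y$ to zero.

We verify \eqref{eq:plan}. The coefficients $\omega_A/(1+Z)$ sum to less than one. For each product $i$, the sum of $\phi_B(A)$ over its groups is at most $\phi_i(S(A))$. Hence $(Y(\cE_i))_i\in P$. For large $n$ we have $2b\gamma\le1$, so \eqref{eq:uniform} and \eqref{eq:sqrt} give
\[
Y_e\le b\,y(B)\le\frac{y(B)}{2c(B)}\le\frac{y_e}{c_e}.
\]
Since $Y_e>0$ only if $X_e=1$, the function $Y$ is a plan.

\paragraph{Performance analysis.}
For $e\in B\in\cB(A)$, let $\mathcal G_{A,e}$ be the set of outcomes $\xi$ for which
\[
\xi_e=X_e=\xi(B)=1,\qquad w(A)D_A(\xi)\le b,\qquad Z(\xi)\le18.
\]

\begin{claim}\label{claim:tilt}
If $e\in B\in\cB(A)$ and $\ell(e)\notin\Lambda_A$, then $\E\big[D_A(\xi)\,\mathbf 1\{\xi\in\mathcal G_{A,e}\}\big]\ge(\mu_e+\nu^A_e)/12$.
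\end{claim}

\begin{proof}
Write $e=(i,\ell)$. Let $\zeta$ be a vector of independent Poisson variables with means $\nu^A$, independent of $\xi$, and let $\xi'=\xi+\zeta+\mathbf 1_e$. Every outcome in $\mathcal G_{A,e}$ has exactly one unit at $e$. A change of measure, followed by \eqref{eq:poisson} for $\xi+\zeta$, gives
\[
\E\big[D_A(\xi)\,\mathbf 1\{\xi\in\mathcal G_{A,e}\}\big]=\Prob(\xi+\zeta\in\mathcal G_{A,e})=(\mu_e+\nu^A_e)\,\Prob(\xi'\in\mathcal G_{A,e}).
\]
The vector $\zeta$ vanishes on $\cE_i\setminus B$. Therefore $\xi'\in\mathcal G_{A,e}$ unless one of the following five events occurs. We bound each by Markov's inequality.

\begin{enumerate}[label=(\roman*)]
\item $(\xi+\zeta)(B)\ge1$. The mean is at most $\gamma/6+\gamma$, so the probability is at most $1/12$ for large $n$.

\item $\xi(\cE_i)\ge C_i$. The probability is at most $1/6$.

\item $(\xi+\zeta)(\cE^\ell)\ge K^\ell$. Since $\ell\notin\Lambda_A$, the probability is at most $1/3$.

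\item $w(A)D_A(\xi')>b$. For $f\in B'\in\cB(A)$, the number $\ln(1+\nu^A_f/\mu_f)$ is at most $\nu^A_f/\mu_f$ and at most $h_{B'}$. Using the first bound for $\xi$ and the second for $\zeta$, we get
\[
\E\sum_f(\xi_f+\zeta_f)\ln(1+\nu^A_f/\mu_f)\le\nu^A(\cE)+\gamma_AH(A)\le2s.
\]
The sum exceeds $12s$ with probability at most $1/6$. The extra unit at $e$ multiplies $D_A$ by at most $1+6\gamma/\delta\le7w_0$. Outside an event of probability at most $1/6$, we thus have
\[
w(A)D_A(\xi')\le7w_0^2\exp(12s)=O(n^{0.32}\ln n),
\]
which is at most $b$ for large $n$.

\item $Z(\xi')>18$. An action $A'$ has $D_{A'}(\xi')=D_{A'}(\xi)$ unless it meets a heavy group that holds a unit of $\zeta+\mathbf 1_e$. There are at most $\zeta(\cE)+1$ such groups. Bounding the weight of each action that meets one of them by $b\,q(A')$ and using \eqref{eq:meet}, we get
\[
Z(\xi')\le\sum_{A'}q(A')w(A')D_{A'}(\xi)+b\gamma\big(\zeta(\cE)+1\big).
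\]
By \eqref{eq:budgets}, the mean is at most $2+b\gamma(s+1)\le3$ for large $n$. The probability is therefore at most $1/6$.
\end{enumerate}
The five probabilities sum to at most $11/12$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:goodplan}]
Let $B$ be good. On $\mathcal G_{A,e}$, the term of $A$ in \eqref{eq:Y} is at least $q(A)w(A)D_A(\xi)\phi_B(A)/19$. Claim~\ref{claim:tilt} and \eqref{eq:boost} give
\begin{align*}
\E[Y(B)]&\ge\sum_{A\text{ supports }B}q(A)\phi_B(A)\sum_{e\in B:\ \ell(e)\notin\Lambda_A}\frac{w(A)(\mu_e+\nu^A_e)}{19\cdot12}\\
&\ge\sum_{A\text{ supports }B}q(A)\phi_B(A)\,\frac{\gamma\,(1-\pi_B(\Lambda_A))}{19\cdot12\cdot6}
\ \ge\ \frac{\eta\gamma\,y(B)}{5472}.
\end{align*}
The last step uses \eqref{eq:good} and the fact that $\Lambda_A$ does not trap $B$. Multiply by the lower bound $v(B)/(4y(B))$ on the profits in \eqref{eq:uniform}, and sum over the good groups.
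\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{thm:sharp}}

Lemma~\ref{lem:basic} gives one plan for the slow slots. By Lemma~\ref{lem:bad}, it gives a second plan for the light and bad groups. Lemma~\ref{lem:goodplan} gives a third plan for the good groups. Each plan recovers at least an $\eta\gamma/22000$ fraction of the value of its slots. These slots together carry at least $v(\cE)/2$, so the average of the three plans has value at least $\eta\gamma\,v(\cE)/132000$.

This holds for every type. By \eqref{eq:sum},
\[
\E[\LP(X)]\ge\frac{\eta\gamma}{132000}\,\ALP,\qquad\text{where }\gamma=\sqrt{\frac{\ln n}{12500\,n}}.
\]
Lemmas~\ref{lem:policy} and~\ref{lem:relax} complete the proof.\qed

\section{Conclusion}\label{sec:concl}

Unless $\mathrm{RP}=\mathrm{NP}$, the best polynomial-time approximation factor for \PPF\ with a fixed number $n$ of weakly substitutable products has order $\sqrt{\log n/n}$. The constant-factor guarantees known under MNL therefore cannot extend to all random utility models with tractable assortment problems. The full loss already occurs with one customer visit. Supply limits, inventory depletion, and non-stationary arrivals cost at most a further constant factor.

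Two questions remain open. When $n$ is part of the input and only the assortment oracle is available, our bounds differ by a factor of order $\sqrt{\log n}$. In addition, our hard instances let the profitability of a route depend freely on the product, the type, and the warehouse. It would be useful to know whether the same hardness holds when profit is a product's revenue minus a planar shipping distance.

\appendix

\section{Proof of Lemma~\ref{lem:W}}\label{app:W}

Consider the $k-1$ nonzero linear forms over $\F_2$ in $\log_2k$ variables. Multiply together these forms and all nonzero differences of two products of four such forms. The result is a nonzero polynomial of degree at most $k+4k^8$. For large $d$ this degree is less than $Q$, so the polynomial is nonzero at some point with coordinates in $\F$.

Let $W$ be the set of values of all linear forms at this point. No nonzero form vanishes there, so $W$ is a subspace of size $k$. Two products of four nonzero elements of $W$ are equal only if the corresponding products of forms are equal. By unique factorization, they then have the same factors, counted with multiplicity. The same holds for products of two elements, as we see by multiplying both by $w^2$ for a nonzero $w\in W$.

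For (a), two solutions give $w_1w_2'=w_1'w_2$. Since $\rho\ne1$, we have $w_1\ne w_2$. Hence $w_1=w_1'$ and $w_2=w_2'$.

For (b), two solutions give $w_1w_2w_3'w_4'=w_1'w_2'w_3w_4$. Thus $\rho$ determines the factors that remain in the numerator and denominator of $w_1w_2/(w_3w_4)$ after equal factors are cancelled. Since $\rho\ne1$, at most one pair cancels. There are at most $k$ choices for a cancelled factor and at most four ways to order the factors.\qed

\section{Proof of Lemma~\ref{lem:scatter}}\label{app:scatter}

Fix three distinct columns $x,x',x''$, and condition on the products $i=(x,g)$, $i'$, and $i''$ that the transversal contains in them. We count the products $(z,h)$ in other columns that are linked at $i$ to both $i'$ and $i''$.

A link to $i'$ is witnessed by a nonzero common vector $(\alpha,\theta)$, and there are two kinds. If $\theta=0$, then $x+z=(x+x')w_1/w_3$ for nonzero $w_1,w_3\in W$. This allows at most $k^2$ columns. If $\theta=1$, then $h=g+[\alpha(x+z)]$ for one of the $k$ slopes with $(\alpha,1)\in\Sigma(i,i')$. This allows at most $k$ products in each column. The same statements hold for $i''$.

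\medskip\noindent\textit{Case 1: Both witnesses have $\theta=0$.}
We also have $x+z=(x+x'')w_4/w_2$ for nonzero $w_2,w_4\in W$. Therefore
\[
\frac{w_1w_2}{w_3w_4}=\frac{x+x''}{x+x'}\notin\{0,1\}.
\]
By Lemma~\ref{lem:W}(b), this allows at most $4k$ columns, and hence at most $4kp=4Q$ products.

\medskip\noindent\textit{Case 2: The witnesses are of different kinds.}
There are at most $2k^3$ such products.

\medskip\noindent\textit{Case 3: Both witnesses have $\theta=1$.}
Let their slopes be $\alpha'$ and $\alpha''$. By \eqref{eq:four}, there are at most two choices with $\alpha'=\alpha''$, and each gives at most $Q$ products. There are at most $k^2$ choices with $\alpha'\ne\alpha''$. Each requires $(\alpha'+\alpha'')(x+z)\in W$, and so gives at most $k$ products.

\medskip
In total there are at most $6Q+3k^3\le7Q$ products, for large $d$. The number $N$ of them that lie in the transversal is a sum of independent indicators, one for each remaining column. Its mean is at most $7Q/p=7k$. Since $k\ge d$,
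\[
\Prob(N>16k)\le2^{-16k}\,\E[2^N]\le2^{-16k}\exp(7k)\le2^{-4k}\le Q^{-4}.
\]
A union bound over the at most $Q^3$ triples of columns completes the proof.\qed

\section{Proof of Lemma~\ref{lem:closure}}\label{app:closure}

If no small set traps $B$, take $U_B=\varnothing$. In the rest of the proof, we consider only heavy groups that are trapped by some small set. For such a group, define its \emph{core}
\[
R_B=\{\ell:\ \pi_B(\ell)\ge\eta/(6s)\ \text{ and }\ K^\ell\le6s\}.
\]
Then $|R_B|\le6s/\eta$. A small set has at most $6s$ warehouses, each of capacity at most $6s$. Its members outside $R_B$ therefore have total probability at most $\eta$. Applying this to a small set that traps $B$ gives $\pi_B(R_B)\ge1-2\eta$.

\paragraph{Construction of $\Lambda^+$.}
For a set $J$ of warehouses, let $N(J)$ be the number of groups whose cores contain $J$. Note that $N(\varnothing)\le n^2$. We say that $J$ \emph{forces} a warehouse $\ell$ if
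\[
N(J)\ge1\qquad\text{and}\qquad N(J\cup\{\ell\})\ge n^{-1/10}N(J).
\]
Since $\sum_\ell N(J\cup\{\ell\})\le(6s/\eta)N(J)$, each set forces at most $(6s/\eta)n^{1/10}$ warehouses. A forced warehouse belongs to some core, so its capacity is at most $6s$.

For a small set $\Lambda$, let $\Lambda^+$ consist of the warehouses forced by at least one subset of $\Lambda$. There are at most $2^{6s}\le n^{0.05}$ subsets. The total capacity of $\Lambda^+$ is thus at most $36s^2n^{0.15}/\eta$, which is at most $n^{1/5}$ for large $n$. This proves (b).

\paragraph{Construction of $U_B$.}
Let $U_B'$ be the set of warehouses $\ell\in R_B$ for which there is a small set $\Lambda_\ell$ that traps $B$ and has $\ell\notin\Lambda_\ell^+$. Fix one such $\Lambda_\ell$ for each $\ell\in U_B'$, and set $U_B=U_B'\cup(\mathcal L\setminus R_B)$. Property (c) holds by definition. Since $2\eta\le1/8$, property (a) follows once we show that $\pi_B(U_B')\le1/8$.

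Suppose otherwise. Draw $\ell_1,\dots,\ell_{20}$ independently from $\pi_B$ conditioned on $U_B'$. For $u<t$, the probability that $\ell_u\notin\Lambda_{\ell_t}$ is at most $8\eta$, because $\Lambda_{\ell_t}$ traps $B$. There are $190$ such pairs, and $190\cdot8\eta<1$. Hence some outcome satisfies
\[
J_{t-1}\subseteq\Lambda_{\ell_t}\quad\text{for }t=1,\dots,20,\qquad\text{where }J_t=\{\ell_1,\dots,\ell_t\}\text{ and }J_0=\varnothing.
\]
Every $J_t$ lies in $R_B$, so $N(J_t)\ge1$. Since $\ell_t\notin\Lambda_{\ell_t}^+$, the set $J_{t-1}$ does not force $\ell_t$. It follows that $N(J_t)<n^{-1/10}N(J_{t-1})$ for every $t$. Therefore $N(J_{20})<n^{-2}N(\varnothing)\le1$, a contradiction.\qed

\end{document}
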